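\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Nb}{\mathcal N}
\newcommand{\E}{\mathcal E}
\newcommand{\Lap}{\mathcal L}
\newcommand{\Sec}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact radius of the restricted secant inequality\\ for consensus over proximally smooth sets}
\author{Claude}
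\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Zhang and Deng proved that the consensus problem over a compact submanifold satisfies a restricted secant inequality and a local error bound near its solution set. We determine how far individual agents may lie from the mean before these properties fail. All radii are worst-case values, in units of the radius of proximal smoothness, under a bound on the mean-square deviation that is small but independent of the number $N$ of agents. If the network Laplacian has condition number $\kappa$, the radius of the restricted secant inequality over compact proximally smooth sets is exactly $\sqrt{2\kappa/(\kappa-1)}$ for $\kappa\ge3$ and $4\sqrt\kappa/(\kappa+1)$ for $\kappa\le3$. For $\kappa\ge3$ the circle is extremal, and smooth curves have spurious strict local minimizers just beyond this radius. For $\kappa<3$ the extremal set has a corner, and the value for submanifolds is determined within $7\%$. We also find the exact radius of the error bound for the projected residual. Finally, regularity does not guarantee convergence. Riemannian gradient descent with small steps has convergence radius $\sqrt2$ for every fixed number of communication rounds per iteration. Order $\log N$ rounds are necessary to exceed $\sqrt2$ and sufficient to reach $2$.
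\end{abstract}

\section{Introduction}
Suppose that each of $N$ agents holds a point of a compact set $\M\subset\R^d$, and that the agents communicate over an undirected graph with mixing matrix $W$. The extrinsic consensus problem is
\begin{equation}\label{prob}
\min_{\bx\in\M^N}\quad \varphi^t(\bx):=\frac14\sum_{i,j=1}^N W^t_{ij}\,|x_i-x_j|^2,
\end{equation}
where the integer $t\ge1$ counts communication rounds per iteration. Its solution set is $\X=\{\bx\in\M^N:x_1=\dots=x_N\}$. When $\M$ is nonconvex, \eqref{prob} can have critical points outside $\X$, which we call spurious. Guarantees are therefore stated on neighborhoods of the form
\begin{equation}\label{nbhd}
\Nb(\rho,\delta):=\Big\{\bx\in\M^N:\ \frac1N\sum_{i}|x_i-\bar x|^2\le\rho^2,\quad \max_i|x_i-\bar x|\le\delta\Big\},
\end{equation}
where $\bar x$ is the projection of the Euclidean mean onto $\M$.

Hu, Zhang and Deng \cite{HZD} developed such a theory for compact submanifolds from their proximal smoothness, and suggested extending it to proximally smooth sets. This paper asks for the largest $\delta$ that a theory of this kind can allow. By rescaling, \emph{we assume throughout that $\M$ is $1$-proximally smooth}, which is $\gamma=1/2$ in the notation of \cite{HZD}. For a class of sets and networks, the \emph{radius} of a property is the supremum of those $\delta$ for which it holds on $\Nb(\rho,\delta)$ for some $\rho>0$ common to the whole class. In particular, $\rho$ may not depend on $N$.

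\subsection{Literature review}
The extrinsic formulation and the induced arithmetic mean $\bar x$ appear in \cite{SS}. Chen, Garcia, Hong and Shahrampour \cite{CGHS} introduced a restricted secant inequality (RSI) on neighborhoods \eqref{nbhd} for the Stiefel manifold. They used it to prove linear convergence of Riemannian gradient descent (RGD). Deng and Hu \cite{DH} analyzed projected gradient descent (PGD) on compact submanifolds.

The closest work is \cite{HZD}. In our normalization, its RSI (Theorem 4.5) requires $\delta\le1/\sqrt2$. Its error bound (Theorem 5.2) requires $\|\bx-\bar\bx\|<1-\sigma_2^t$, where $\sigma_2$ is the second largest singular value of $W$. Its convergence results (Theorems 3.5 and 4.8) require $\rho=O(N^{-1/2})$ and $t$ of order $\log N$. Hu and Deng \cite{HD} later proved convergence of RGD and PGD with $t=1$, in a region contained in $\{\|\bx-\bar\bx\|<1/4\}$. With the best constants, the RSI argument of \cite{CGHS,HZD} reaches every $\delta<\sqrt2$, as we record in Theorem~\ref{thm:rsi}(i). It cannot go further, since beyond $\sqrt2$ a single edge can contribute with the wrong sign.

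More is known for special manifolds. Invariance of convex balls on spheres is used in \cite{TAV}, and the projected iteration on spheres is studied in \cite{TS}. On spheres, a small Laplacian condition number excludes spurious local minimizers globally \cite{Ling,RW}. Those second-order results rely on the geometry of the sphere, and they do not locate the saddle points that obstruct an RSI.

\subsection{Contribution}
Let $\mu_t$ and $L_t$ be the smallest and largest nonzero eigenvalues of $I-W^t$, and let $\kappa=L_t/\mu_t$. Table~\ref{tab} collects the results.
\begin{itemize}
\item We prove that the RSI, the gradient error bound and the absence of spurious critical points have the same radius over compact proximally smooth sets, namely
\begin{equation}\label{dstar}
\delta_\star(\kappa)=\begin{cases}\sqrt{2\kappa/(\kappa-1)},&\kappa\ge3,\\[2pt] 4\sqrt\kappa/(\kappa+1),&1\le\kappa\le3.\end{cases}
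\end{equation}
For each $\delta\in[\sqrt2,\delta_\star)$ we also find the best RSI constant in the limit $\rho\to0$ (Theorems~\ref{thm:rsi} and~\ref{thm:sharp}). For $\kappa\ge3$, the radius is exact already for smooth curves, and it is also the radius for the absence of spurious strict local minimizers. For $\kappa<3$, the radius for submanifolds lies between $\delta_\star$ and $\sqrt{9/8}\,\delta_\star$.

\item The error bounds for the gradient and for the projected residual are equivalent near $\X$ by \cite[Lemma 5.1]{HZD}. We show that their radii differ, and compute the second one for every $\mu_t$ (Theorem~\ref{thm:eb}).

\item We construct bounded-degree networks on which RGD starts inside the RSI region and never reaches consensus, for all $t\le c\log N$ (Theorem~\ref{thm:trap}). Thus logarithmically many rounds, as assumed in \cite{HZD}, are necessary for any radius above $\sqrt2$. Under the assumption on $t$ in \cite[Theorem 4.8]{HZD}, RGD with small steps attains the optimal radius $2$ (Theorem~\ref{thm:rgd}). PGD instead has a threshold at $\sigma_2^t=1/2$ (Theorem~\ref{thm:pgd}).
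\end{itemize}

\begin{table}[t]
\centering
\caption{Exact worst-case radii. The RGD rows concern compact smooth submanifolds, and the other rows concern compact proximally smooth sets. Here $\sigma\in(0,1)$ is a given upper bound on $\sigma_2$.}\label{tab}
\smallskip
\small
\begin{tabular}{|l|l|c|l|}
\hline
Property & Networks & Radius & Extremal set\\ \hline
RSI, gradient error bound, & $\kappa\ge3$ & $\sqrt{2\kappa/(\kappa-1)}$ & circle\\
no spurious critical point & $\kappa<3$ & $4\sqrt\kappa/(\kappa+1)$ & set with a corner\\ \hline
Projected error bound & $\mu_t\le1/2$ & $\sqrt{2/(1-\mu_t)}$ & circle\\
 & $\mu_t>1/2$ & $\infty$ & \\ \hline
RGD converges (small steps) & $\sigma$ and $t$ fixed & $\sqrt2$ & smooth curves\\
 & $\sigma_2^t\le1/(2\sqrt N)$ & $2$ & circle\\ \hline
PGD converges (unit step) & $\sigma^t>1/2$ & $\sqrt2$ & circle\\
 & $\sigma^t<1/2$ & $\infty$ & \\ \hline
\end{tabular}
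\end{table}

\subsection{Notation}
Matrix spaces are identified with $\R^d$, whose Euclidean norm is $|\cdot|$. We assume $N\ge2$. Bold letters denote $N$-tuples of vectors, with $\|\by\|^2=\sum_i|y_i|^2$. An $N\times N$ matrix acts by $(A\by)_i=\sum_jA_{ij}y_j$. We put $J=\frac1N\mathbf 1\mathbf 1^\top$ and $\hat x=\frac1N\sum_ix_i$. The set of nearest points to $z$ in $\M$ is $P_\M(z)$, and $\bar x\in P_\M(\hat x)$, $\bar\bx=(\bar x,\dots,\bar x)$. When a nearest point is not unique, any choice is allowed.

\section{Preliminary}
\subsection{Proximal smoothness}
A closed set $\M$ is $1$-proximally smooth if $P_\M(z)$ is a singleton whenever $\operatorname{dist}(z,\M)<1$. The proximal normal cone $N_x\M$ consists of the vectors $\xi$ such that $x\in P_\M(x+s\xi)$ for some $s>0$. We use the following standard characterization; see \cite[Theorem 4.8]{Fed} and \cite[Section 4]{CSW}. The set $\M$ is $1$-proximally smooth if and only if
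\begin{equation}\label{normal}
\ip{\xi}{y-x}\le\tfrac12|\xi|\,|y-x|^2\qquad\text{for all }x,y\in\M,\ \xi\in N_x\M.
\end{equation}
Equivalently, for each unit vector $\xi\in N_x\M$, the open unit ball centered at $x+\xi$ misses $\M$. In this case $N_x\M$ is a closed convex cone, and we denote its polar cone by $T_x\M$. On a submanifold these are the usual normal and tangent spaces.

\begin{lemma}\label{lem:split}
Let $x,c\in\M$ and $r=|x-c|$. Put $a=-P_{T_x\M}(c-x)$ and $n=x-c-a$. Then $\ip an=0$, and
\[
|n|\le\tfrac12r^2,\qquad |a|^2\ge(1-\tfrac14r^2)r^2,\qquad \ip{n}{x-y}\le\tfrac14r^2|x-y|^2\quad\text{for all }y\in\M.
\]
\end{lemma}
\begin{proof}
Moreau's decomposition gives $-n\in N_x\M$ and $\ip an=0$. By \eqref{normal}, $\ip n{x-y}\le\frac12|n||x-y|^2$. Taking $y=c$ gives $|n|^2\le\frac12|n|r^2$, and the three inequalities follow.
\end{proof}

If $K\subset\R^2$ is a convex body with smooth boundary, then $\Gamma(K):=\{z:\operatorname{dist}(z,K)=1\}$ is a smooth convex curve. It is $1$-proximally smooth, because both open unit discs tangent to it at any point miss it.

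\subsection{Euclidean consensus and the induced arithmetic mean}
All mixing matrices in this paper, including those in the examples, satisfy the following assumption.
\begin{assumption}
$W$ is symmetric and nonnegative, its diagonal is positive, $W\mathbf 1=\mathbf 1$, and its graph is connected. Consequently $\sigma_2<1$.
\end{assumption}
Write $\Lap=I-W^t$, $\mu=\mu_t$ and $L=L_t\le2$. Then $\nabla\varphi^t(\bx)=\Lap\bx$. The form
\[
\E(\by,\bz):=\ip{\by}{\Lap\bz}=\tfrac12\sum_{i\ne j}W^t_{ij}\ip{y_i-y_j}{z_i-z_j},\qquad \E(\by):=\E(\by,\by),
\]
satisfies
\begin{equation}\label{spec}
\mu\big(\|\by\|^2-\|J\by\|^2\big)\le\E(\by)\le L\|\by\|^2.
\end{equation}

The next lemma is a Jensen inequality for projected means. Its first assertion is an explicit form of \cite[Lemma 4.4]{DH}.

\begin{lemma}\label{lem:jensen}
Let $z=\sum_jw_jy_j$ be a convex combination of points of $\M$. Let $x\in P_\M(z)$, and put $V(y)=\sum_jw_j|y_j-y|^2$. For every $c\in\M$,
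\begin{gather}
|z-x|\le\tfrac12V(x)\le\tfrac12V(c),\label{j1}\\
V(c)\ge V(x)+\big(1-\tfrac12V(x)\big)|x-c|^2,\label{j2}\\
V(c)\ge\min\{2,|x-c|^2\}.\label{j3}
\end{gather}
\end{lemma}
\begin{proof}
Since $V(y)=V(z)+|y-z|^2$, we have $V(x)\le V(c)$. Apply \eqref{normal} with $\xi=z-x$ and $y=y_j$, and average over $j$. This gives $|z-x|^2\le\frac12|z-x|V(x)$, hence \eqref{j1}. Using \eqref{normal} again,
\[
V(c)=V(x)+|x-c|^2-2\ip{z-x}{c-x}\ge V(x)+(1-|z-x|)|x-c|^2,
\]
which gives \eqref{j2}. If $V(x)\le2$, the right side of \eqref{j2} is a convex combination of $2$ and $|x-c|^2$. Otherwise $V(c)\ge V(x)>2$. This proves \eqref{j3}.
\end{proof}

From now on, $\bv=\bx-\bar\bx$ and $r_i=|v_i|$, and $v_i=a_i+n_i$ is the decomposition of Lemma~\ref{lem:split} with $c=\bar x$. If $\|\bv\|\le\rho\sqrt N$, then
\begin{equation}\label{means}
\|J\bv\|\le\tfrac12\rho\|\bv\|,\qquad\text{and}\qquad \|J\by\|\le\rho\|\bv\|\ \text{ whenever }|y_i|\le r_i^2\text{ for all }i.
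\end{equation}
The first bound is \eqref{j1} with equal weights. The second follows from $\|J\by\|\le N^{-1/2}\sum_i|y_i|$.

\subsection{Manifold optimization}
Define $\grad\varphi^t(\bx)$ to have components $g_i=-P_{T_{x_i}\M}(-(\Lap\bx)_i)$. On a submanifold this is the Riemannian gradient. A point is critical if all $g_i$ vanish, that is, if $-(\Lap\bx)_i\in N_{x_i}\M$ for all $i$. Every local minimizer is critical. The RSI with constant $c>0$ is the inequality
\[
\Sec(\bx):=\E(\ba,\bv)\ge c\|\bx-\bar\bx\|^2.
\]
On a submanifold, $\Sec(\bx)=\ip{\bx-\bar\bx}{\grad\varphi^t(\bx)}$, so this is the RSI of \cite{HZD}. In general, $-a_i\in T_{x_i}\M$ gives $\ip{a_i}{(\Lap\bx)_i}\le\ip{a_i}{g_i}$. Hence the RSI implies the gradient error bound $\|\grad\varphi^t(\bx)\|\ge c\|\bx-\bar\bx\|$, which excludes spurious critical points.

Let $R$ be a smooth retraction on a compact submanifold. By \cite{BAC}, there is $M_0$ with $|R_x(u)-x-u|\le M_0|u|^2$ for all $x\in\M$ and $u\in T_x\M$. Put $C_0=4(M_0+1)$. Suppose that $g\in T_x\M$, $|g|\le4$, $0<\alpha\le1/C_0$ and $|x-y|\le2$. Then $x^+=R_x(-\alpha g)$ satisfies
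\begin{equation}\label{step}
|x^+-x|\le2\alpha|g|,\qquad |x^+-y|^2\le|x-y|^2-2\alpha\ip{x-y}{g}+C_0\alpha^2|g|^2.
\end{equation}
The first bound uses $M_0\alpha|g|\le1$, and the second follows by expanding $|(x-y)+(x^+-x)|^2$.

\section{Restricted secant inequality and its exact radius}
Let $\omega(\delta)=\sqrt{1-\delta^2/4}$. For $\sqrt2\le\delta\le2$, define
\begin{equation}\label{cstar}
c_\star(\delta;\mu,L)=\begin{cases}\omega(\delta)^2\big(L-\tfrac12(L-\mu)\delta^2\big),&\delta\le\sqrt3,\\[3pt]
\tfrac12(L+\mu)\,\omega(\delta)^2-\tfrac12(L-\mu)\,\omega(\delta),&\delta\ge\sqrt3.\end{cases}
\end{equation}
Both expressions equal $(3\mu-L)/8$ at $\delta=\sqrt3$. The function $c_\star$ is positive on $[\sqrt2,\delta_\star)$ and vanishes at $\delta_\star=\delta_\star(L/\mu)$.

\subsection{Restricted secant inequality}
Applying Lemma~\ref{lem:split} at both ends of an edge gives
\begin{equation}\label{edge}
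\ip{a_i-a_j}{v_i-v_j}\ge\Big(1-\frac{r_i^2+r_j^2}{4}\Big)|v_i-v_j|^2.
\end{equation}
Replacing $r_i$ and $r_j$ by $\delta$ discards a nonnegative term. The following lemma bounds that term from below by a squared increment, to which the spectral gap can be applied.

\begin{lemma}\label{lem:Z}
Let $2\le\delta^2\le3$ and $\eta>0$. There is a map $Z$ from $\{v\in\R^d:|v|\le\delta\}$ to $\R^d\times\R$ such that, with $r=|v|$ and $r'=|v'|$,
\begin{align}
|Z(v)-Z(v')|^2&\le\Big(\frac{\delta^2}2-\frac{r^2+r'^2}4\Big)|v-v'|^2+\eta^2(r^2+r'^2),\label{Z1}\\
|Z(v)|^2&\ge\Big(\frac{\delta^2}4-3\eta\Big)r^2,\label{Z2}\\
\Big|Z(v)-\Big(\frac{\delta v}{\sqrt2},0\Big)\Big|&\le\Big(\frac38+\frac3{4\eta}\Big)r^2.\label{Z3}
\end{align}
\end{lemma}
\begin{proof}
Write $v=re$ with $|e|=1$, and set
\[
\zeta=\tfrac12r\sqrt{2\delta^2-r^2},\qquad \chi=\min\{\zeta,\eta\},\qquad \xi=\zeta-\chi,\qquad Z(v)=(\chi e,\xi).
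\]
Note that $\zeta\le\delta r/\sqrt2\le\frac54r$. Primed letters refer to $v'$. Put $w=(r^2+r'^2)/(2\delta^2)\in[0,1]$, so that the coefficient in \eqref{Z1} is $m=\frac12\delta^2(1-w)$.

Write $r=\sqrt2\,\delta\sin\beta$ and $r'=\sqrt2\,\delta\sin\beta'$ with $\beta,\beta'\in[0,\pi/4]$. Let $A=\cos(\beta+\beta')$ and $B=\cos(\beta-\beta')$, so $0\le A\le B\le1$. Then $\zeta=\frac12\delta^2\sin2\beta$, and
\[
m=\tfrac12\delta^2AB,\qquad (r-r')^2=2\delta^2(1+A)(1-B),\qquad(\zeta-\zeta')^2=\delta^4A^2(1-B^2).
\]
Hence
\[
m(r-r')^2-(\zeta-\zeta')^2=\delta^4A(1-B)(B-A)\ge0.
\]
The numbers $\chi-\chi'$ and $\xi-\xi'$ have the same sign and add up to $\zeta-\zeta'$. Also, $\chi\chi'$ is at most each of $\frac12\delta^2rr'$ and $\eta^2$, so $\chi\chi'\le mrr'+w\eta^2$. Therefore
\begin{align*}
|Z(v)-Z(v')|^2&=(\chi-\chi')^2+(\xi-\xi')^2+\chi\chi'|e-e'|^2\\
&\le m\big((r-r')^2+rr'|e-e'|^2\big)+4w\eta^2=m|v-v'|^2+4w\eta^2.
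\end{align*}
Since $\delta^2\ge2$, this proves \eqref{Z1}.

Next, $|Z(v)|^2\ge\max\{\zeta^2/2,\ \zeta^2-2\eta\zeta\}$. For $r>0$ this gives
\[
\frac{|Z(v)|^2}{r^2}-\frac{\delta^2}4\ge\max\Big\{-\frac{r^2}8,\ \frac{\delta^2-r^2}4-\frac{5\eta}{2r}\Big\}.
\]
The first entry is at least $-3\eta$ if $r\le\min\{1,10\eta\}$. The second is nonnegative if $10\eta\le r\le1$, and at least $-3\eta$ if $r\ge1$. This proves \eqref{Z2}.

Finally, the left side of \eqref{Z3} is at most $(\delta r/\sqrt2-\zeta)+2\xi$, and
\[
\frac{\delta r}{\sqrt2}-\zeta\le\frac{r^3}{2\sqrt2\,\delta}\le\frac38r^2,\qquad \xi\le\frac{\zeta^2}{4\eta}\le\frac{3r^2}{8\eta}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:rsi}
Let $\M$ be a compact $1$-proximally smooth set, let $t\ge1$, and let $\bx\in\Nb(\rho,\delta)$.
\begin{itemize}
\item[(i)] If $\delta<\sqrt2$, then for any $\rho$ we have $\Sec(\bx)\ge\frac\mu2(1-\frac12\delta^2)\|\bx-\bar\bx\|^2$.
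\item[(ii)] If $\sqrt2\le\delta\le\delta_\star(\kappa)$ and $0<\rho\le1/8$, then
\[
\Sec(\bx)\ge\big(c_\star(\delta;\mu,L)-5L\rho^{2/3}\big)\|\bx-\bar\bx\|^2.
\]
\end{itemize}
In particular, for every $\delta<\delta_\star(\kappa)$, the RSI holds on $\Nb(\rho,\delta)$ for some $\rho>0$ depending only on $\delta$ and $\kappa$.
\end{theorem}
\begin{proof}
For (i), we may assume $\rho\le\delta$. Summing \eqref{edge} gives $\Sec\ge(1-\frac12\delta^2)\E(\bv)$. By \eqref{spec} and \eqref{means}, $\E(\bv)\ge\frac\mu2\|\bv\|^2$.

For (ii), suppose first that $\delta\le\sqrt3$. Put $b=\frac12\delta^2-1\in[0,\frac12]$, and split $\bv=\bp+\bq$ with
\[
\bp=\ba+b\bv,\qquad \bq=(1-b)\bv-\ba.
\]
Then $\E(\bp,\bv)=\Sec+b\E(\bv)$ and $\E(\bp)-\E(\bq)=2\Sec-(1-2b)\E(\bv)$. It follows that
\begin{equation}\label{identity}
\Sec=(1-2b)\,\E(\bp,\bv)+b\big(\E(\bp)-\E(\bq)\big).
\end{equation}
Both weights are nonnegative, and we bound the two terms separately.

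Let $\eta=\rho^{2/3}\le\frac14$ and $z_i=Z(v_i)$. By \eqref{edge} and \eqref{Z1},
\[
\ip{p_i-p_j}{v_i-v_j}\ge|z_i-z_j|^2-\eta^2(r_i^2+r_j^2).
\]
Since $\sum_{j\ne i}W^t_{ij}=\Lap_{ii}\le L$, summing gives $\E(\bp,\bv)\ge\E(\bz)-L\eta^2\|\bv\|^2$. By \eqref{Z3} and \eqref{means},
\[
\|J\bz\|\le\Big(\frac58+\frac38+\frac3{4\eta}\Big)\rho\|\bv\|\le\frac\rho\eta\|\bv\|=\sqrt\eta\,\|\bv\|.
\]
Now \eqref{spec}, \eqref{Z2} and $\delta^2/4=(1+b)/2$ yield
\begin{equation}\label{term1}
\E(\bp,\bv)\ge\Big(\mu\frac{1+b}2-4\mu\eta-L\eta^2\Big)\|\bv\|^2.
\end{equation}

For the second term, Lemma~\ref{lem:split} gives $\ip{a_i}{v_i}=|a_i|^2\ge\frac{1-b}2r_i^2$. Hence
\[
|p_i|^2=(1+2b)|a_i|^2+b^2r_i^2\ge\frac{1+b}2r_i^2,\qquad
|q_i|^2=(1-b)^2r_i^2-(1-2b)|a_i|^2\le\frac{1-b}2r_i^2.
\]
As $p_i=(1+b)v_i-n_i$, \eqref{means} gives $\|J\bp\|\le\frac54\rho\|\bv\|$. By \eqref{spec},
\begin{equation}\label{term2}
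\E(\bp)-\E(\bq)\ge\Big(\mu\frac{1+b}2-L\frac{1-b}2-2\mu\rho^2\Big)\|\bv\|^2.
\end{equation}
Substitute \eqref{term1} and \eqref{term2} into \eqref{identity}. The main terms add up to $\frac{1-b}2(\mu(1+b)-bL)=c_\star$. The remaining terms are at least $-L(4\eta+\eta^2+\eta^3)\ge-5L\eta$, as required.

Now suppose that $\sqrt3\le\delta\le\delta_\star$. Here the argument behind the Kantorovich inequality suffices. The matrix $\Lap-\frac{L+\mu}2(I-J)$ has norm at most $\frac{L-\mu}2$. With \eqref{means}, this gives
\[
\Sec\ge\frac{L+\mu}2\|\ba\|^2-\frac{L-\mu}2\|\ba\|\|\bv\|-\frac{L\rho}2\|\bv\|^2.
\]
We have $\|\ba\|\ge\omega(\delta)\|\bv\|$, and $\delta\le\delta_\star$ means $\omega(\delta)\ge\frac{L-\mu}{L+\mu}$. The function $s\mapsto\frac{L+\mu}2s^2-\frac{L-\mu}2s$ is increasing for $s\ge\frac{L-\mu}{L+\mu}$. Thus $\Sec\ge(c_\star-\frac12L\rho)\|\bv\|^2$, which implies the claim.

The last assertion follows because $c_\star/L$ depends only on $\delta$ and $\kappa$.
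\end{proof}

\subsection{Optimality of the radius and the constant}
Two outlying agents suffice to show that neither $c_\star$ nor $\delta_\star$ can be increased. The hypotheses below allow every condition number for every $t$.

\begin{theorem}\label{thm:sharp}
Let $\rho>0$, $t\ge1$ and $0<\mu\le L$. Assume that $L\le1$, or that $t=1$ and $\mu+L\le2$. Put $\kappa=L/\mu$. For all large $N$ there is a mixing matrix with $\mu_t=\mu$ and $L_t=L$ for which the following hold. All sets below are compact, planar and $1$-proximally smooth.
\begin{itemize}
\item[(i)] For each $\delta\in[\sqrt2,\delta_\star)$ there are a set $\M$ and a point $\bx\in\Nb(\rho,\delta)$ with $\Sec(\bx)<c_\star(\delta;\mu,L)\|\bx-\bar\bx\|^2$. If $\delta\le\sqrt3$, then $\M$ is the unit circle.
\item[(ii)] There is a set $\M$ with a spurious critical point in $\Nb(\rho,\delta_\star)$. If $\kappa\ge3$, then $\M$ is the unit circle. If $\kappa<3$, the unit circle has a spurious critical point in $\Nb(\rho,\sqrt{9/8}\,\delta_\star)$.
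\item[(iii)] If $\kappa\ge3$ and $\delta>\delta_\star$, there is a smooth convex curve with a spurious strict local minimizer in $\Nb(\rho,\delta)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{The network.} Let $E$ be the orthogonal projector onto the span of $(1,-1,0,\dots,0)^\top$. Put $\mu'=1-(1-\mu)^{1/t}$, $L'=1-(1-L)^{1/t}$, and
\[
W=I-\mu'(I-J)-(L'-\mu')E.
\]
Since $0<\mu'\le L'$ and $\mu'+L'\le2$, all entries of $W$ are positive. Comparing eigenvalues shows that
\begin{equation}\label{network}
\Lap=I-W^t=\mu(I-J)+(L-\mu)E.
\end{equation}
Set $\mu_N=(1-2/N)\mu$, and let $N\ge\max\{5,8/\rho^2\}$. In each example, agents $3,\dots,N$ sit at $\bar x$, and agents $1$ and $2$ are mirror images at distance $r\le2$ from $\bar x$. Such a point lies in $\Nb(\rho,r)$.

\emph{The circle.} For $0<\theta\le\pi$, take $x_{1,2}=(\pm\sin\theta,\cos\theta)$, and $x_i=(0,1)$ for $i\ge3$. Then $\bar x=(0,1)$ and $r^2=2(1-\cos\theta)$. For $i\ge3$ the vector $(\Lap\bx)_i$ is vertical, hence normal. Moreover,
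\begin{equation}\label{circle}
(\Lap\bx)_1=\big(L\sin\theta,\,-\mu_N(1-\cos\theta)\big).
\end{equation}
Along the unit tangent $(\cos\theta,-\sin\theta)$, the vector $v_1$ has component $\sin\theta=r\omega(r)$, and $(\Lap\bx)_1$ has component $\sin\theta\,(L-\frac12(L-\mu_N)r^2)$. For $r=\delta\le\sqrt3$ we obtain
\[
\Sec(\bx)/\|\bv\|^2=c_\star(\delta;\mu_N,L)<c_\star(\delta;\mu,L),
\]
which is (i) in this range.

The point is critical if $r=2$. When $\kappa\ge2$, it is also critical for
\[
r^2=\frac{2L}{L-\mu_N}<\frac{2\kappa}{\kappa-1}\le4.
\]
This proves (ii) for $\kappa\ge3$. The ratio $r^2/\delta_\star^2$ is at most $(\kappa+1)^2/(4\kappa)$ for $1\le\kappa\le2$, and at most $(\kappa+1)^2/(8(\kappa-1))$ for $2\le\kappa\le3$. Both bounds are at most $9/8$, which proves the last sentence of (ii).

\emph{A flattened circle.} Let $\kappa\ge3$, and let $\bx$ be the critical point just found, so that $\pi/2<\theta<\pi$. The tangent lines at $x_1,x_2,x_3$ bound a triangle. Round its corners, away from these three points, to obtain a smooth convex body $K$. On $\Gamma(\epsilon K)$, each point $(1+\epsilon)x_i$ is interior to a straight segment with normal $x_i$. Hence $(1+\epsilon)\bx$ is critical, and it belongs to $\Nb(\rho,\delta)$ for small $\epsilon>0$.

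Near this point, $\M^N$ coincides with an affine subspace. The convex quadratic $\varphi^t$ is strictly convex on it. Indeed, $\E(\by)=0$ forces all $y_i$ to be equal, and the three segments have no common direction. This proves (iii).

\emph{A set with a corner.} Write $e(\vartheta)=(\sin\vartheta,\cos\vartheta)$. Fix $\beta\in(\pi/3,\pi/2)$ and put $\psi=(3\beta-\pi)/2$. Let $\Omega$ be the union of the open unit discs centered at $e(\vartheta)$ for $|\vartheta|\le\psi$. In polar form,
\[
\Omega=\big\{s\,e(\vartheta):\ |\vartheta|\le\pi,\ 0<s<2\cos\max\{|\vartheta|-\psi,0\}\big\}.
\]
Let $\M=\{z:|z|\le3\}\setminus\Omega$.

We check \eqref{normal}. It is clear on the outer circle. Away from the origin, $\partial\Omega$ is a $C^1$ curve, and the only unit proximal normal points to the center of one of the discs. At the origin, $\M$ contains arcs with initial directions $e(\pm(\psi+\pi/2))$ and $e(\pi)$. The unit proximal normals there are therefore exactly the vectors $e(\vartheta)$ with $|\vartheta|\le\psi$. In every case the corresponding open unit disc misses $\M$.

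Take $r=2\sin\beta$, $x_{1,2}=r\,e(\pm\beta/2)$, and $x_i=0$ for $i\ge3$. The mean $\hat x$ is a positive multiple of $e(0)$ of length less than one. Thus $\bar x=0$, and $-(\Lap\bx)_i=\mu\hat x\in N_0\M$ for $i\ge3$. Since $\beta/2-\psi=\pi/2-\beta$, the point $x_1$ lies on $\partial\Omega$, and $x_1-e(\psi)=(\cos\frac\beta2,\sin\frac\beta2)$. So $N_{x_1}\M$ is the ray spanned by $-(\cos\frac\beta2,\sin\frac\beta2)$, and
\[
a_1=r\cos\beta\,\big(-\sin\tfrac\beta2,\cos\tfrac\beta2\big),\qquad(\Lap\bx)_1=r\big(L\sin\tfrac\beta2,\ \mu_N\cos\tfrac\beta2\big).
\]
As $\cos\beta=\omega(r)$, we get
\[
\Sec(\bx)/\|\bv\|^2=\cos\beta\,\big(\mu_N\cos^2\tfrac\beta2-L\sin^2\tfrac\beta2\big)=c_\star(r;\mu_N,L)<c_\star(r;\mu,L).
\]
Taking $r=\delta$ proves (i) for $\delta>\sqrt3$.

The point is critical when $\tan^2\frac\beta2=\mu_N/L$. If $\kappa<3$ and $N$ is large, this equation has a solution $\beta\in(\pi/3,\pi/2)$. Then $r=4\sqrt{L\mu_N}/(L+\mu_N)<\delta_\star$, which completes (ii).
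\end{proof}

\begin{remark}
If only $\sigma_2\le\sigma$ is known and $t=1$, the worst case is $\mu=1-\sigma$, $L=1+\sigma$. The radius is then $\sqrt{1+1/\sigma}$ for $\sigma\ge1/2$, and $2\sqrt{1-\sigma^2}$ for $\sigma\le1/2$.
\end{remark}

\begin{remark}
For $\kappa>1$ and $\delta>\sqrt2$, some restriction on $\rho$ is necessary. In the circle example, use $m$ mirror pairs and $N=2m+1$, with $E$ the sum of the $m$ corresponding projectors. Then \eqref{circle} holds with $\mu_N=\mu/N$. For large $N$ there is a critical point with $\hat x=(0,(L-\mu)/(NL-\mu))$, $\bar x=(0,1)$ and $r^2=2L/(L-\mu/N)$, which tends to $2$.
\end{remark}

\section{Local error bound for the projected residual}
Let $\bx^+$ be one PGD step with unit step size, so that $x_i^+\in P_\M((W^t\bx)_i)$. The error bound of \cite[Theorem 5.2]{HZD} has the form $\|\bx-\bx^+\|\ge c\|\bx-\bar\bx\|$. It is derived there from Lipschitz continuity of $P_\M$. Using Lemma~\ref{lem:jensen} instead gives its exact radius in terms of $\mu$.

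\begin{theorem}\label{thm:eb}
Let $\M$ be a compact $1$-proximally smooth set and let $t\ge1$.
\begin{itemize}
\item[(i)] Let $\mu\le1/2$ and $2\le\delta^2<2/(1-\mu)$, and put $\Delta=2/\delta^2-(1-\mu)$. On $\Nb(\Delta,\delta)$,
\[
\|\bx-\bx^+\|\ge\tfrac18\mu\Delta\,\|\bx-\bar\bx\|.
\]
\item[(ii)] Let $\mu>1/2$, and let $\rho$ satisfy $c:=2\mu(1-\rho^2/4)-1>0$. On $\Nb(\rho,\infty)$,
\[
\|\bx-\bx^+\|\ge\tfrac13c\,\|\bx-\bar\bx\|.
\]
\item[(iii)] Let $\M$ be the unit circle, $0<\mu\le1/2$ and $\rho>0$. There is a mixing matrix with $\mu_t=\mu$ for which PGD has a fixed point in $\Nb(\rho,\sqrt{2/(1-\mu)})\setminus\X$, with all projections unique.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Define $u,f\in\R^N$ by $u_i=r_i^2/2$ and $f_i=|x_i-x_i^+|$. The function $r\mapsto\min\{1,r^2/2\}$ is $\sqrt2$-Lipschitz, and it is at least $r^2/\delta^2$ on $[0,\delta]$. By \eqref{j3} with $c=\bar x$,
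\[
(W^tu)_i\ge\min\{1,\tfrac12|x_i^+-\bar x|^2\}\ge\frac2{\delta^2}u_i-\sqrt2f_i.
\]
Multiply by $u_i$ and sum over $i$. We have $\ip u{W^tu}\le(1-\mu)\|u\|^2+\mu\|Ju\|^2$ by \eqref{spec}, and $\|Ju\|^2\le\frac12\Delta\|\bv\|\|u\|$ by \eqref{means}. Hence
\[
\|u\|\le\frac{\sqrt2}\Delta\|f\|+\frac\mu2\|\bv\|.
\]
By \eqref{j1}, $\|\bx^+-W^t\bx\|\le\|W^tu\|\le\|u\|$. Since $\Delta\le\mu\le1/2$, we conclude that
\[
\tfrac34\mu\|\bv\|\le\mu\|\bv-J\bv\|\le\|\Lap\bx\|\le\|f\|+\|u\|\le\frac2\Delta\|f\|+\frac\mu2\|\bv\|.
\]

(ii) Because $\bar x\in\M$, we have $\|\bx^+-W^t\bx\|\le\|W^t\bv\|$. Thus, for $\bv\ne0$,
\[
\|\bx-\bx^+\|\ge\|\Lap\bv\|-\|W^t\bv\|=\frac{2\E(\bv)-\|\bv\|^2}{\|\Lap\bv\|+\|W^t\bv\|}.
\]
The numerator is at least $c\|\bv\|^2$ by \eqref{spec} and \eqref{means}, and the denominator is at most $3\|\bv\|$.

(iii) Take $N$ large and use \eqref{network} with $L=1-2/N$, so that $\mu_N=L\mu$. In the circle example let $\cos\theta=-\mu/(1-\mu)$, so that $r^2=2/(1-\mu)$. By \eqref{circle}, $(W^t\bx)_i=(1-L)x_i$ for $i=1,2$. For $i\ge3$, $(W^t\bx)_i=(1-\mu)x_i+\mu\hat x$. Each of these vectors is a positive multiple of $x_i$.
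\end{proof}

\section{Connection between the RSI and convergence}
The RSI yields convergence only while the iterates remain in its region. In \cite{CGHS,HZD} this is ensured by taking $t$ of order $\log N$. We now show that this order is necessary beyond radius $\sqrt2$. We say that an iteration \emph{reaches consensus} if $\|\bx_k-\bar\bx_k\|\to0$.

The examples use the existence of bounded-degree expanders \cite{HLW} in the following form. For each $\sigma\in(0,1)$ there are $D\ge2$ and mixing matrices $P$ of arbitrarily large order $n$, with $\sigma_2(P)\le\sigma$ and at most $D$ nonzero entries per row. A fixed power of the lazy walk on an expander family has these properties.

Given a mixing matrix $P$, define its \emph{double} by $W=P\otimes\frac12\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. It has $N=2n$ agents, labeled $(i,\pm)$, and $\sigma_2(W)=\sigma_2(P)$. Call a planar state \emph{symmetric} if $x_{i,\pm}=(\pm p_i,h_i)$. For such a state,
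\begin{equation}\label{double}
(W^t\bx)_{i,\pm}=\big(0,(P^th)_i\big).
\end{equation}

\subsection{Riemannian gradient descent}
Consider the iteration $x_{i,k+1}=R_{x_{i,k}}(-\alpha g_{i,k})$, where $g_{i,k}$ are the components of $\grad\varphi^t(\bx_k)$.

\begin{theorem}\label{thm:trap}
For each $\delta>\sqrt2$ there is a smooth, convex, $1$-proximally smooth closed curve with the following property. Let $\sigma\in(0,1)$, $\alpha\in(0,1]$ and $\rho>0$. There are $c>0$ and bounded-degree networks of arbitrarily large size $N$ with $\sigma_2\le\sigma$ such that, for every $1\le t\le c\log N$, RGD with the exponential map and step size $\alpha$ fails to reach consensus from some point of $\Nb(\rho,\delta)$.
\end{theorem}
\begin{proof}
Let $K$ be the square $[-1,1]^2$ with its corners rounded smoothly and symmetrically, and let $\M=\Gamma(\epsilon K)$. Parametrize the right half of $\M$ by arc length as $(p(s),h(s))$, $0\le s\le\ell$, from the top midpoint to the bottom midpoint. Choose $\theta\in(\pi/2,\pi)$ with $2\sin(\theta/2)<\delta$, and a parameter $s_0$ at which the outer normal is $(\sin\theta,\cos\theta)$. For small $\epsilon>0$, this point is within distance $\delta$ of the top midpoint.

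On $[s_0,\ell)$ we have $0<p(s)\le\ell-s$ and $-1\le p'(s)\le\cos\theta<0$. Hence the sequence
\[
s_{k+1}=s_k-\alpha\,p(s_k)p'(s_k)
\]
increases to $\ell$. Fix $T\ge1$ such that the point with parameter $s_T$ lies on the straight bottom segment.

Let $W$ be the double of an expander matrix $P$ with $\sigma_2(P)\le\sigma$. Place the pairs within graph distance $Tt$ of vertex $1$ at $(\pm p(s_0),h(s_0))$, and all other agents at the top midpoint. At most $D^{Tt}$ pairs are displaced. With $c=1/(4T\log D)$, this number is at most $N^{1/4}$. For large $N$, the mean lies on the vertical axis within distance less than one of the top midpoint. So $\bar x_0$ is the top midpoint, and $\bx_0\in\Nb(\rho,\delta)$.

RGD preserves symmetric states. By \eqref{double}, the Euclidean gradient at agent $(i,+)$ is $(p_i,\,h_i-(P^th)_i)$. This has three consequences. First, agents at the top midpoint never move. Second, a pair on the bottom segment is updated by $p_i\mapsto(1-\alpha)p_i$, so it stays on that segment forever. Third, by induction on $k\le T$, every pair within distance $(T-k)t$ of vertex $1$ has parameter $s_k$ at time $k$. Indeed, if all pairs within distance $t$ of $i$ have parameter $s_k$, then the gradient at $(i,+)$ is $(p(s_k),0)$.

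Thus pair $1$ is on the bottom segment from time $T$ on, while other agents remain at the top.
\end{proof}

For $\sigma$ small, Theorem~\ref{thm:rsi} gives the RSI up to a radius close to $2$. The trajectory above can start well inside that region and still leave it. The next theorem shows that both $\sqrt2$ and the order $\log N$ are tight. Part (i) is a maximum principle of the kind familiar on spheres \cite{TAV}.

\begin{theorem}\label{thm:rgd}
Let $\M$ be a compact smooth $1$-proximally smooth submanifold, and let $R$ be a smooth retraction.
\begin{itemize}
\item[(i)] Let $\delta<\sqrt2$ and $0<\alpha\le(1-\frac12\delta^2)/(2C_0)$. For every network and every $t\ge1$, RGD reaches consensus from every point of $\Nb(\delta,\delta)$.
\item[(ii)] Let $\delta<2$. There are $\rho,\nu>0$ depending only on $\delta$ such that, if $\sigma_2^t\le1/(2\sqrt N)$, $0<\alpha\le\nu/(16C_0)$ and $\bx_0\in\Nb(\rho,\delta)$, then
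\[
\|\bx_k-\bar\bx_k\|\le(1-\nu\alpha)^k\|\bx_0-\bar\bx_0\|.
\]
On the unit circle this is false for $\delta=2$.
\end{itemize}
\end{theorem}
\begin{proof}
Put $c=\bar x_0$. As long as all agents lie within distance $\delta<2$ of $c$, we have $|g_i|\le4$, so \eqref{step} applies.

(i) Write $d_i=|x_i-c|$ and $V_i=\sum_jW^t_{ij}|x_i-x_j|^2$, so that $|g_i|^2\le V_i$. If all $d_i\le\delta$, then Lemma~\ref{lem:split} gives
\[
2\ip{x_i-c}{g_i}\ge\sum_jW^t_{ij}(d_i^2-d_j^2)+(1-\tfrac12\delta^2)V_i.
\]
By \eqref{step}, the distances after one step satisfy
\[
(d_i^+)^2\le(1-\alpha)d_i^2+\alpha\sum_jW^t_{ij}d_j^2-\tfrac\alpha2(1-\tfrac12\delta^2)V_i.
\]
So the ball of radius $\delta$ about $c$ is invariant. Summing over $i$ and $k$ gives $\sum_k\varphi^t(\bx_k)<\infty$, and consensus follows from connectivity.

(ii) We may assume $\delta\ge1$. Put $\delta'=1+\delta/2$, $\omega=\omega(\delta')$ and $\nu=\omega^2/4$. Choose $\rho$ so that
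\[
\epsilon:=(2+4/\nu)\rho\le\min\{\delta'-\delta,\ \omega/4\}.
\]
In particular, $\rho\le\omega/72$. Let $\rho_k=\|\bx_k-\bar\bx_k\|/\sqrt N$. We prove by induction that $\max_i|x_{i,k}-c|\le\delta$ and $\rho_k\le(1-\nu\alpha)^k\rho_0$.

Assume both statements up to time $k$. By \eqref{step} and $L\le2$, we have $|\hat x_{j+1}-\hat x_j|\le4\alpha\rho_j$ for $j<k$. Hence $|\hat x_k-c|\le(1+4/\nu)\rho$. Also $|\bar x_k-\hat x_k|\le\rho$, and $|(W^t\bx_k)_i-\hat x_k|\le\sigma_2^t\sqrt N\rho\le\rho$. Therefore
\begin{equation}\label{drift}
|\bar x_k-c|\le\epsilon,\qquad|(W^t\bx_k)_i-c|\le\epsilon,\qquad \bx_k\in\Nb(\rho,\delta').
\end{equation}

At $\bx_k$ we have $\|\ba\|\ge\omega\|\bv\|$ and $\|W^t\bv\|\le(\sigma_2^t+\rho/2)\|\bv\|$. The latter bound is at most $\frac12\|\ba\|$, as two cases show. If all $r_i\le1$, then $\|\ba\|\ge\frac{\sqrt3}2\|\bv\|$, while $\sigma_2^t+\rho/2\le\frac1{2\sqrt2}+\frac1{144}<\frac{\sqrt3}4$. Otherwise $\rho\sqrt N>1$, so $\sigma_2^t+\rho/2\le\rho\le\omega/2$. Consequently,
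\[
\Sec(\bx_k)=\|\ba\|^2-\ip{\ba}{W^t\bv}\ge\tfrac12\omega^2\|\bv\|^2.
\]
Summing \eqref{step} with $y=\bar x_k$ gives $\rho_{k+1}^2\le(1-\alpha\omega^2+4C_0\alpha^2)\rho_k^2\le(1-\nu\alpha)^2\rho_k^2$.

It remains to keep each agent in the ball. If $|x_{i,k}-c|\le\frac12$, then $|x_{i,k+1}-c|\le\frac12+8\alpha\le\delta$. Otherwise the tangential part $\tilde a$ of $x_{i,k}-c$ has $|\tilde a|\ge\omega/2$, and \eqref{drift} gives
\[
\ip{x_{i,k}-c}{g_{i,k}}\ge|\tilde a|(|\tilde a|-\epsilon)\ge\omega^2/8.
\]
By \eqref{step}, the squared distance to $c$ changes by at most $-\alpha\omega^2/4+16C_0\alpha^2\le0$. This closes the induction.

Finally, on the circle, place one agent at $(0,-1)$ and the others at $(0,1)$. This is a critical point for every network, and it lies in $\Nb(\rho,2)$ for large $N$.
\end{proof}

\subsection{Projected gradient descent}
For PGD, a number of rounds independent of $N$ removes the restriction on $\delta$ altogether.

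\begin{theorem}\label{thm:pgd}
Let $\M$ be a compact $1$-proximally smooth set and let $t\ge1$. Consider the iteration $\bx_{k+1}=\bx_k^+$.
\begin{itemize}
\item[(i)] If $\delta<\sqrt2$, it reaches consensus from every point of $\Nb(\delta,\delta)$.
\item[(ii)] If $q:=(4\sigma_2^{2t}+\rho^2)^{1/2}<1$ and $\bx_0\in\Nb(\rho,\infty)$, then $\|\bx_k-\bar\bx_k\|\le q^k\|\bx_0-\bar\bx_0\|$.
\item[(iii)] Let $\M$ be the unit circle, $2^{-1/t}<\sigma<1$, $\delta>\sqrt2$ and $\rho>0$. There is a network with $\sigma_2\le\sigma$ on which the iteration fails to reach consensus from some point of $\Nb(\rho,\delta)$, with all projections unique.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $c=\bar x_0$ and $V_i(y)=\sum_jW^t_{ij}|x_j-y|^2$. By \eqref{j3}, the ball of radius $\delta$ about $c$ is invariant. By \eqref{j2},
\[
|x_i^+-c|^2\le V_i(c)-(1-\tfrac12\delta^2)V_i(x_i^+).
\]
Now $\sum_iV_i(c)=\sum_i|x_i-c|^2$, and
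\[
\sum_iV_i(x_i^+)\ge\|\bx\|^2-\|W^t\bx\|^2\ge(1-\sigma_2^{2t})\|\bx-J\bx\|^2.
\]
Summing over the iterations gives $\sum_k\|\bx_k-J\bx_k\|^2<\infty$.

(ii) Since $\|\bx^+-W^t\bx\|\le\|W^t\bv\|$, we have $\|\bx^+-\bar\bx\|\le2\|W^t\bv\|$. By \eqref{means}, $\|W^t\bv\|^2\le(\sigma_2^{2t}+\rho^2/4)\|\bv\|^2$. So the distance to $\X$ contracts by the factor $q$, and the argument repeats.

(iii) Choose $w$ with $2^{-1/t}<w<\sigma$, and an expander matrix $P$ with $\sigma_2(P)\le\sigma-w$. Let $W$ be the double of $wI+(1-w)P$, so that $\sigma_2(W)\le\sigma$. The matrix $Q=(wI+(1-w)P)^t$ has diagonal entries greater than $1/2$. By \eqref{double}, one step sends a symmetric state to the state with $p_i=0$ and $h_i=\operatorname{sign}(Qh)_i$, provided that no $(Qh)_i$ vanishes. In particular, every symmetric state with $h\in\{\pm1\}^n$ is fixed.

Start with $h_i=-b$ within graph distance $t$ of vertex $1$, and $h_i=1$ elsewhere. Here $0<b<\min\{1,\delta^2/2-1\}$, and $b$ avoids the finitely many values for which some $(Qh)_i$ vanishes. For large $n$, this state is in $\Nb(\rho,\delta)$. After one step, $h_1=-1$, while $h_i=1$ at all vertices at distance greater than $2t$ from vertex $1$. This is a fixed point outside $\X$.
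\end{proof}

\section{Conclusion}
Under a small mean-square deviation, the restricted secant inequality of \cite{HZD} extends to every compact proximally smooth set up to the radius \eqref{dstar}, and in the worst case no further. The projected error bound has a different exact radius. The convergence radius of RGD can be smaller than both, unless the number of communication rounds grows like $\log N$.

Several cases are not settled here. For smooth submanifolds with $\kappa<3$, a factor of at most $\sqrt{9/8}$ separates our bounds on the RSI radius. The convergence radius of PGD at $\sigma^t=1/2$ is not determined. The positive results for RGD require small step sizes, and the counterexamples to convergence exhibit particular initial points rather than open sets.

\end{document}
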